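# Sharp Accuracy of the Mean-Field Ensemble Kalman Filter in the Linear Setting with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the mean-field ensemble Kalman filter (MFEnKF) with the optimal filter for linear models with Gaussian noise and non-Gaussian initial laws. The observation noise is nondegenerate, and time is either continuous, or discrete with an invertible signal matrix. Hoffmann, Park and Stuart bounded the exponential rate at which the two filters merge in continuous time, assuming detectability, nondegenerate signal noise and a tail condition.

We first allow arbitrary signal noise. Here the MFEnKF starts with nondegenerate covariance, and the optimal filter starts from the true initial law, which has finite second moment and Fisher information. We bound the error at every time. We then give a necessary and sufficient condition on the model for the error to vanish in the covariance-weighted Wasserstein distance or in total variation. The condition requires neither detectability nor stabilizability, and under it we identify the leading term of the Wasserstein error. Finally, for detectable models with nondegenerate signal noise, we obtain the leading term for all initial laws for which the Wasserstein error is ever finite.

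## 1. Introduction

A filter processes noisy observations of a hidden Markov signal and returns, at each time, a probability distribution for the present state. The optimal filter returns the conditional law of the state given the data. The ensemble Kalman filter [E] replaces Bayes' rule by an affine update of particles, and is in general inexact even with infinitely many particles. For linear models with Gaussian noise, this paper determines when that error disappears in large time, and how large it is.

In discrete time, the signal in $\mathbb R^d$ and the observation in $\mathbb R^k$ satisfy
$$X^\dagger_{n+1}=AX_n^\dagger+\xi^\dagger_{n+1},\qquad Y_{n+1}=HX^\dagger_{n+1}+\eta^\dagger_{n+1},\tag{1.1}$$
where $X_0^\dagger$, $\xi_n^\dagger\sim N(0,\Sigma)$ and $\eta^\dagger_n\sim N(0,\Gamma)$ are independent. The MFEnKF starts from an independent $X_0\sim\mu$ and uses independent copies $\xi,\eta$ of the noises:
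$$\hat X_{n+1}=AX_n+\xi_{n+1},\qquad X_{n+1}=\hat X_{n+1}+K_{n+1}(Y_{n+1}-H\hat X_{n+1}-\eta_{n+1}).\tag{1.2}$$
Here $K_n=\hat C_nH^T(H\hat C_nH^T+\Gamma)^{-1}$, and $\hat C_n$ is the covariance of $\hat X_n$ given the observations. We write $\pi_t^\mu$ for the conditional law of $X_t$, and $\bar\pi_t^\nu$ for the optimal filter with initial law $\nu$.

Hoffmann, Park and Stuart [HPS] showed that $\pi^\mu_t$ contracts towards the Kalman filter when $(H,A)$ is detectable and $\Sigma\succ0$. In continuous time they deduced [HPS, Corollary 3.21] that
$$\limsup_{t\to\infty}\tfrac1t\log W_2(\pi_t^\mu,\bar\pi_t^\nu)\le-\lambda\quad\text{a.s.},\tag{1.3}$$
provided $\operatorname{Cov}(\mu)\succ0$ and $\nu$ satisfies a tail condition. Here $\lambda>0$ is the decay exponent of the stationary Kalman filter. They left the discrete-time case open. We make the following contributions, each in both discrete and continuous time.

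- **(C1)** For $\operatorname{Cov}(\mu)\succ0$ and $\nu$ with finite second moment and Fisher information, we bound the error from above and below at every time (Theorem 2.5). No detectability or controllability is assumed.
- **(C2)** We characterize the models in which the MFEnKF is asymptotically accurate for all such initial laws (Theorem 3.7).
- **(C3)** We find the leading term of the error (Theorems 3.9 and 3.10). For detectable models with $\Sigma\succ0$, this replaces (1.3) by an asymptotic identity and removes the tail condition.

Sections 1.1 and 1.2 fix the notation and setting, Section 1.3 summarizes the results, and Section 1.4 discusses earlier work. Section 2 establishes (C1), and Section 3 establishes (C2) and (C3). Technical lemmas are proved in Appendix A.

### 1.1. Notation

We write $\mathscr P$ for the probability measures on $\mathbb R^d$, and $\mathscr P_2$ for those with finite second moment. The mean of $\rho$ is $\rho(\mathrm{id})$, and $\mathcal G\rho$ is the Gaussian with the same mean and covariance.

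For $M\succ0$ let $|x|_M^2=x^TM^{-1}x$. The 2-Wasserstein distance for this norm is $W_2(\cdot,\cdot;M)$, and we omit $M$ when $M=I$. Total variation is $d_{TV}(\rho,\rho')=\sup_E|\rho(E)-\rho'(E)|$. The operator norm is $\|\cdot\|$. We write $f_t\asymp g_t$ if $f_t/g_t$ is bounded away from $0$ and $\infty$ for large $t$.

Two measures have a *common marginal* if, for some $u\ne0$, the function $x\mapsto u\cdot x$ has the same law under both.

### 1.2. Setting

**Throughout, $\Gamma\succ0$, $\Sigma\succeq0$, $\mu\in\mathscr P_2$, and in discrete time $A$ is invertible.** The index $t$ ranges over $\mathbb Z_+$ or $\mathbb R_+$.

#### 1.2.1. Continuous-time Model

In continuous time the noises are Brownian motions with covariances $t\Sigma$ and $t\Gamma$, and
$$dX_t^\dagger=AX_t^\dagger dt+d\xi_t^\dagger,\qquad dY_t=HX_t^\dagger dt+d\eta_t^\dagger,$$
$$dX_t=AX_t\,dt+d\xi_t+K_t(dY_t-HX_t\,dt-d\eta_t),\qquad K_t=\operatorname{Cov}(\pi_t^\mu)H^T\Gamma^{-1}.$$

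#### 1.2.2. Filtering Distributions

Under $\mathbb P^\nu$ the state $X_0^\dagger$ has law $\nu$, and $\mathbb P^x=\mathbb P^{\delta_x}$. Let $\mathcal Y_t=\sigma(Y_s:s\le t)$. Then $\bar\pi_t^\nu$ is the $\mathbb P^\nu$-conditional law of $X_t^\dagger$ given $\mathcal Y_t$, and $\bar m_t$ denotes its mean. Formula (2.1) below defines it for data generated from any initial law.

#### 1.2.3. Kalman Filter and Riccati Equation

Let $\gamma_t=N(m_t,C_t)$ be the Kalman filter started at $\gamma_0=\mathcal G\mu$. Its covariance and its *propagator* $\Phi_t$, with $\Phi_0=I$, solve
$$\hat C_{n+1}=AC_nA^T+\Sigma,\qquad C_n=(I-K_nH)\hat C_n,\qquad \Phi_{n}=(I-K_{n}H)A\Phi_{n-1}$$
in discrete time, and
$$\dot C_t=AC_t+C_tA^T+\Sigma-C_tH^T\Gamma^{-1}HC_t,\qquad \dot\Phi_t=(A-K_tH)\Phi_t$$
in continuous time. In both cases $\Phi_t$ is invertible. The measure $\pi_t^\mu$ has mean $m_t$ and covariance $C_t$; see [HPS, Propositions 3.1–3.2], where the underlying calculation does not use $\Sigma\succ0$.

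Both $X_t-m_t$ and $e_t:=X_t^\dagger-m_t$ solve the same linear equation, each with its own noise. That equation is $e_n=(I-K_nH)(Ae_{n-1}+\xi_n)-K_n\eta_n$, or $de=(A-K_tH)e\,dt+d\xi-K_t\,d\eta$. Hence
$$X_t-m_t=\Phi_t(X_0-m_0)+N_t,\qquad e_t=\Phi_t(X_0^\dagger-m_0)+N_t^\dagger.\tag{1.4}$$
Here $N_t$ and $N_t^\dagger$ are linear in the respective noises and have law $N(0,C_t-\Phi_tC_0\Phi_t^T)$. In particular $C_0\succ0$ implies $C_t\succ0$, and we then set
$$\kappa_t(M)=\|M^{-1/2}\Phi_tC_0^{1/2}\|,\qquad \kappa_t=\kappa_t(C_t)\in(0,1].$$

The unobservable and controllable subspaces are
$$\mathcal N=\bigcap_{j<d}\ker HA^j,\qquad \mathcal R=\sum_{j<d}\operatorname{Range}A^j\Sigma^{1/2}.$$
We write $E_-$ and $E_+$ for the exponentially decaying and exponentially growing spectral subspaces of the free flow $A^t$ or $e^{tA}$. Neutral modes belong to neither. Observability means $\mathcal N=\{0\}$, and detectability means $\mathcal N\subset E_-$.

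### 1.3. Summary of Main Results

Call $\nu$ *regular* if $\nu\in\mathscr P_2$ and $\nu$ has a density with finite Fisher information.

#### 1.3.1. Contribution (C1)

Let $C_0\succ0$ and let $\nu$ be regular. By (1.4), the MFEnKF carries its initial displacement from $\gamma_0$ forward by $\Phi_t$. We show that the optimal filter carries its relative score $v_0=C_0\nabla\log(d\nu/d\gamma_0)$ forward by the same matrix. Consequently
$$\big(\mathbb E^\nu W_2^2(\pi_t^\mu,\bar\pi_t^\nu;C_t)\big)^{1/2}\le\kappa_t\Big(W_2(\mu,\mathcal G\mu;C_0)+\big(\textstyle\int|v_0|_{C_0}^2d\nu\big)^{1/2}\Big).$$
The contraction rates of [HPS] are upper bounds for $\kappa_t$, so they also control accuracy, at every time.

#### 1.3.2. Contribution (C2)

The weighted error tends to zero for all such $\mu,\nu$ if and only if
$$\mathcal N+E_-\subset\mathcal R\qquad\text{and}\qquad\mathcal N\cap E_+=\{0\}.\tag{S}$$
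In words, the noise must reach every unobservable or decaying direction, and no exponentially growing direction may be unobservable. The same condition characterizes accuracy in total variation for all absolutely continuous $\nu$. For the unweighted distance $W_2$ and regular $\nu$, the exact condition is detectability.

#### 1.3.3. Contribution (C3)

Suppose $(H,A)$ is detectable and $\Sigma\succ0$, and let $\Phi_t^\infty$ be the stationary propagator. Let $\mu\in\mathscr P_2$ and $\nu\in\mathscr P$ be arbitrary. Almost surely, either the Wasserstein error is infinite at all times, or
$$W_2(\pi_t^\mu,\bar\pi_t^\nu)=|\Phi_t^\infty\Delta|+o(\|\Phi_t^\infty\|)$$
for an explicit random vector $\Delta$. If the model is observable and $\nu$ has no Gaussian marginal, the error is of exact order $\|\Phi_t^\infty\|$, even when $\mu=\nu$. A similar expansion holds under (S) alone, for $C_0\succ0$ and regular $\nu$.

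### 1.4. Literature

The closest works are [HPS] and its companion by Nguyen and Park [NP]. The latter proves asymptotic exponential stability of the continuous-time optimal filter by PDE methods, under detectability, $\Sigma\succ0$ and the tail condition. We take from [HPS] the covariance-weighted metric, the synchronous coupling, and the use of the Kalman filter as an intermediary.

The mixture representation in Lemma 2.1 goes back to Makowski [Ma], and Ocone and Pardoux [OP] used this approach to prove weak filter stability. Sowers and Makowski [SM] studied the limit and decay rate of the mean-square gap between the conditional mean and the Kalman estimate, with a complete analysis in the scalar case. That gap turns out to be our leading term. Van Handel [vH1] proved stability in the bounded Lipschitz norm under observability. Reddy, Apte and Vadlamani [RAV] treat noise-free signals whose initial law has a Gaussian component. Whiteley [Wh] proves dimension-free Wasserstein contraction of filters under curvature conditions.

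For ensemble filters, time-uniform finite-particle estimates appear in [DT, DNR], and finite-horizon accuracy for nearly linear models in [CMSV]. We consider only the mean-field limit.

Several of our tools adapt known ideas. Writing a score as a conditional expectation is the device of Stam and Blachman [B]. Lemma 2.3 follows Otto and Villani [OV], and Lemma 3.4 is a simple case of the smoothing asymptotics studied by Chen and Niles-Weed [CN]. The role of limits of $\sigma$-fields in filter stability is explained in [BCL, vH2]. Proposition 3.3(i) combines minimum-energy filtering [Mo], the comparison of free and fixed endpoint problems [Wi], and null controllability with vanishing energy [PZ]. Proposition 3.3(ii) is not new; see Rawlings, Quah and Müller [RQM] for a more general discrete-time statement.

## 2. Nonasymptotic Accuracy of the Mean-Field EnKF

Section 2.1 recalls the structure of the optimal filter. Section 2.2 shows how its relative score evolves, and Section 2.3 deduces (C1).

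### 2.1. Conditioning on the Initial State

Let $a_t$, $P_t$ and $L_t$ be the mean, covariance and propagator of the Kalman filter started at $\delta_0$. In continuous time put
$$G_t=\int_0^t(HL_s)^T\Gamma^{-1}HL_s\,ds,\qquad b_t=\int_0^t(HL_s)^T\Gamma^{-1}(dY_s-Ha_s\,ds).$$
In discrete time, with $\Lambda_j=H(AP_jA^T+\Sigma)H^T+\Gamma$, put
$$G_n=\sum_{j<n}(HAL_j)^T\Lambda_j^{-1}HAL_j,\qquad b_n=\sum_{j<n}(HAL_j)^T\Lambda_j^{-1}(Y_{j+1}-HAa_j).$$
Since $b_t\perp\ker G_t$, the function $\ell_t(x)=\exp(b_t\cdot x-\frac12x^TG_tx)$ is bounded. Let $\nu_t$ be the probability measure proportional to $\ell_t\nu$.

**Lemma 2.1.** *Let $\nu\in\mathscr P$.*

(i) *Under $\mathbb P^x$, $b_t-G_tx$ is a centered Gaussian martingale with covariance $G_t$. Under $\mathbb P^\nu$, the law of $X_0^\dagger$ given $\mathcal Y_t$ is $\nu_t$, and $X_t^\dagger-a_t-L_tX_0^\dagger\sim N(0,P_t)$ is independent of $(X_0^\dagger,\mathcal Y_t)$. Thus*
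$$\bar\pi_t^\nu=\int N(a_t+L_tx,P_t)\,\nu_t(dx).\tag{2.1}$$

(ii) *We have $\Phi_t=L_t(I+C_0G_t)^{-1}$ and $C_t=P_t+\Phi_t(C_0+C_0G_tC_0)\Phi_t^T$. If $\nu_t$ has a mean, then*
$$\bar m_t-m_t=\Phi_tV_t,\qquad V_t:=(I+C_0G_t)\nu_t(\mathrm{id})-m_0-C_0b_t.\tag{2.2}$$

(iii) *We have $b_t\perp\mathcal N$. Also $\ker(G_t-G_s)=\mathcal N$ for $t\ge s+d$ in discrete time, and for $t>s$ in continuous time.*

*Proof.* Under $\mathbb P^x$ the filter is $N(a_t+L_tx,P_t)$, and its innovations are Gaussian white noise. By the Cameron–Martin formula, $\ell_t(x)$ is the density of $\mathbb P^x$ with respect to $\mathbb P^0$ on $\mathcal Y_t$. Bayes' rule gives (i).

For $\nu=\gamma_0$, the measure $\nu_t$ is Gaussian with mean $(I+C_0G_t)^{-1}(m_0+C_0b_t)$ and covariance $(I+C_0G_t)^{-1}C_0$. Insert this in (2.1), and recall that $\Phi_t$ is the coefficient of $m_0$ in $m_t$. This gives (ii).

On $\mathcal N$ the matrix $L_t$ agrees with the free flow. Hence $G_t\mathcal N=0$, $b_t\perp\mathcal N$ and $L_s\mathcal N=\mathcal N$. Conversely, if $(G_t-G_s)x=0$, then $r\mapsto L_rx$ produces no output between times $s$ and $t$, and so follows the free flow there. Thus $L_sx\in\mathcal N$, and $x\in\mathcal N$ because $L_s$ is invertible. ∎

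In continuous time, (iii) shows that $\ell_t$ is bounded locally uniformly in $t>0$. By dominated convergence, $t\mapsto\nu_t(f)$ is continuous on $(0,\infty)$ for $f\in L^1(\nu)$. Likewise $t\mapsto\bar\pi_t^\nu$ is $W_2$-continuous there for $\nu\in\mathscr P_2$. It will therefore suffice to prove almost sure bounds at rational times.

### 2.2. Relative Scores

**Definition 2.2.** Let $\rho\in\mathscr P_2$ and $C\succ0$. A field $v\in L^2(\rho;\mathbb R^d)$ is the *score of $\rho$ relative to $\gamma=N(m,C)$* if
$$\int(x-m)\varphi\,d\rho=\int(C\nabla\varphi+v\varphi)\,d\rho\qquad\text{for all }\varphi\in C_b^1(\mathbb R^d).\tag{2.3}$$

By cutoff and approximation, it suffices to check (2.3) on a suitable countable subset of $C_c^\infty$. A regular $\rho$ has relative score $v=C\nabla\log(d\rho/d\gamma)$. Taking $\varphi=1$ gives $\int v\,d\rho=\rho(\mathrm{id})-m$.

**Lemma 2.3.** *If $\rho$ has score $v$ relative to $\gamma$, then $W_2^2(\rho,\gamma;M)\le\int|v|_M^2\,d\rho$ for every $M\succ0$.*

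*Proof.* See Appendix A. ∎

**Proposition 2.4.** *Let $C_0\succ0$, and let $\nu$ be regular with score $v_0$ relative to $\gamma_0$. For each $t$, $\mathbb P^\nu$-almost surely, $\bar\pi_t^\nu$ has a score $v_t$ relative to $\gamma_t$, and*
$$v_t(X_t^\dagger)=\Phi_t\,\mathbb E^\nu\big[v_0(X_0^\dagger)\,\big|\,\mathcal Y_t,X_t^\dagger\big].\tag{2.4}$$

*Proof.* Let $O$ be a vector of finitely many observations $Y_s$ with $s\le t$, and put $\Xi=(X_t^\dagger,O)$. Then $\Xi=JX_0^\dagger+N'$ for a deterministic matrix $J$. The pair $(N_t^\dagger,N')$ is centered Gaussian and independent of $X_0^\dagger$, and its law does not depend on $\nu$.

Let $F\in C_b^1$. Use (1.4), applying (2.3) in the variable $X_0^\dagger$ and Gaussian integration by parts in the noise. This gives
$$\mathbb E^\nu[e_tF(\Xi)]=\Phi_t\mathbb E^\nu[v_0(X_0^\dagger)F(\Xi)]+\big(\Phi_tC_0J^T+\operatorname{Cov}(N_t^\dagger,N')\big)\mathbb E^\nu[\nabla F(\Xi)].$$
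The matrix in parentheses is the cross-covariance of $e_t$ and $\Xi$ under $\mathbb P^{\gamma_0}$. Under that measure $e_t\sim N(0,C_t)$ is independent of $\mathcal Y_t$. The matrix therefore equals $(C_t,\,0)$.

Take $F(x,o)=\varphi(x)\psi(o)$ and vary $\psi$ and $O$. By a monotone class argument,
$$\mathbb E^\nu\big[e_t\varphi(X_t^\dagger)-C_t\nabla\varphi(X_t^\dagger)\,\big|\,\mathcal Y_t\big]=\mathbb E^\nu\big[\Phi_tv_0(X_0^\dagger)\varphi(X_t^\dagger)\,\big|\,\mathcal Y_t\big].$$
This holds simultaneously for countably many $\varphi$, and it is (2.3) for the field in (2.4). That field is square integrable by Jensen's inequality. ∎

### 2.3. The Accuracy Estimate

**Theorem 2.5.** *Let $C_0\succ0$ and let $\nu$ be regular. Put*
$$D=W_2(\mu,\mathcal G\mu;C_0),\qquad \mathcal I_t=\int|v_0|^2_{C_0}\,d\nu_t.$$
*Then $V_t=\mathbb E^\nu[v_0(X_0^\dagger)|\mathcal Y_t]$ and, $\mathbb P^\nu$-almost surely, for all $t$ and all $M\succ0$,*
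$$|\Phi_tV_t|_M\le W_2(\pi_t^\mu,\bar\pi_t^\nu;M)\le\kappa_t(M)\big(D+\mathcal I_t^{1/2}\big).\tag{2.5}$$
*Consequently*
$$\big(\mathbb E^\nu W_2^2(\pi_t^\mu,\bar\pi_t^\nu;M)\big)^{1/2}\le\kappa_t(M)\big(D+\mathcal I_0^{1/2}\big).\tag{2.6}$$
*Moreover, with probability at least $1-\delta$, the upper bound in (2.5) holds for all $t$ and $M$ with $\mathcal I_0/\delta$ in place of $\mathcal I_t$.*

*Proof.* Integrating (2.4) against $\bar\pi_t^\nu$ gives $\bar m_t-m_t=\Phi_t\mathbb E^\nu[v_0(X_0^\dagger)|\mathcal Y_t]$. Comparison with (2.2) identifies $V_t$. The lower bound holds because the Wasserstein distance dominates the distance between means.

In (1.4), couple $\mu$ and $\gamma_0$ optimally and use the same $N_t$ for both. This gives
$$W_2(\pi_t^\mu,\gamma_t;M)\le\kappa_t(M)D.\tag{2.7}$$
By Lemma 2.3, (2.4) and Jensen's inequality,
$$W_2^2(\bar\pi_t^\nu,\gamma_t;M)\le\mathbb E^\nu\big[|\Phi_tv_0(X_0^\dagger)|_M^2\,\big|\,\mathcal Y_t\big]\le\kappa_t(M)^2\mathcal I_t.$$
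The triangle inequality yields (2.5). Finally, $\mathcal I_t$ is a nonnegative martingale with mean $\mathcal I_0$. The remaining claims follow from Minkowski's inequality and Doob's maximal inequality. ∎

**Remark 2.6.** The factor $\kappa_t(M)$ cannot be improved at any time. Indeed,
$$\mu=\gamma_0,\quad\nu=N(m_0+u,C_0)\quad\Longrightarrow\quad\pi_t^\mu=\gamma_t,\quad\bar\pi_t^\nu=N(m_t+\Phi_tu,C_t).\tag{2.8}$$
Here $v_0\equiv u$, so a suitable $u$ gives equality in (2.6).

In continuous time, differentiating $|\Phi_tu|^2_{C_t}$ as in [HPS, Theorem 3.16] gives
$$\kappa_t^2\le\exp\Big(-\int_0^t\lambda_{\min}\big(C_s^{1/2}H^T\Gamma^{-1}HC_s^{1/2}+C_s^{-1/2}\Sigma C_s^{-1/2}\big)ds\Big).$$
In discrete time with $\Sigma\succ0$, [HPS, Lemma 3.13] gives $\kappa_n^2\le\prod_{1\le j<n}(1-\beta_d(\hat C_j))$, where $\beta_d$ is the rate in [HPS, Theorem 3.14].

When $\Sigma\succ0$, the noise makes any $\nu\in\mathscr P_2$ regular in one unit of time.

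**Corollary 2.7.** *Let $\Sigma\succ0$ and $\mu,\nu\in\mathscr P_2$. Put $D'=\operatorname{tr}(C_1P_1^{-1})-d+\int|\Phi_1(x-m_0)|^2_{C_1}d\nu$. For $t\ge1$,*
$$\big(\mathbb E^\nu W_2^2(\pi_t^\mu,\bar\pi_t^\nu;C_t)\big)^{1/2}\le\|C_t^{-1/2}\Phi_t\Phi_1^{-1}C_1^{1/2}\|\,\big(\sqrt{2d}+\sqrt{D'}\big).$$

*Proof.* We have $C_1\succeq P_1\succ0$. Let $e^0=X_1^\dagger-a_1-L_1X_0^\dagger$. By Lemma 2.1(i) and Gaussian integration by parts in $e^0$, the smooth density $\bar\pi_1^\nu$ has relative score $\mathbb E^\nu[e_1-C_1P_1^{-1}e^0\,|\,\mathcal Y_1,X_1^\dagger]$. Since $e_1-e^0$ is independent of $e^0$,
$$\mathbb E^\nu|e_1-C_1P_1^{-1}e^0|_{C_1}^2=\mathbb E^\nu|e_1|_{C_1}^2-2d+\operatorname{tr}(C_1P_1^{-1})\le D',$$
where the inequality uses (1.4). The independent coupling gives $W_2^2(\pi_1^\mu,\gamma_1;C_1)\le2d$. Now apply (2.6), conditionally on $\mathcal Y_1$, to the filters restarted at time $1$. ∎

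## 3. Large-time Behavior of the Error

Section 3.1 determines when $\kappa_t\to0$ and states two lemmas on Gaussian measures. Section 3.2 proves (C2), and Section 3.3 proves (C3).

### 3.1. Preliminaries

**Definition 3.1.** A *trajectory* is a solution of $x_j=Ax_{j-1}+\Sigma^{1/2}w_j$, or of $\dot x=Ax+\Sigma^{1/2}w$, with a locally square integrable control $w$. Its *energy* up to time $t$ is
$$\mathcal E_t=\sum_{j=1}^t\big(|w_j|^2+|Hx_j|_\Gamma^2\big)\qquad\text{or}\qquad\mathcal E_t=\int_0^t\big(|w_s|^2+|Hx_s|_\Gamma^2\big)ds.$$
For $C_0\succ0$, let $q_t(u)$ be the minimum of $|x_0-u|_{C_0}^2+\mathcal E_t$ over all trajectories. Let $q_t^0(u)$ be the minimum over those with $x_t=0$.

Clearly $q_t$ is nondecreasing in $t$, $q_t^0$ is nonincreasing, and $q_t(u)\le q_t^0(u)\le|u|_{C_0}^2$.

**Lemma 3.2.** *We have $q_t^0(u)-q_t(u)=|\Phi_tu|_{C_t}^2$. Moreover, $q_t(u)$ equals*
$$\sum_{j=1}^t|HA\Phi_{j-1}u|^2_{H\hat C_jH^T+\Gamma}\qquad\text{or}\qquad\int_0^t|H\Phi_su|_\Gamma^2\,ds.$$

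*Proof.* See Appendix A. ∎

**Proposition 3.3.** *Let $C_0\succ0$.*

(i) *$\kappa_t\to0$ if and only if* (S) *holds.*

(ii) *$\Phi_t\to0$ if and only if $(H,A)$ is detectable.*

*Proof.* By Lemma 3.2, $\kappa_t\to0$ if and only if $q_t^0(u)-q_t(u)\to0$ for every $u$.

*Necessity of* (S). A trajectory with $x_t=0$ satisfies
$$x_0=-\sum_{j=1}^tA^{-j}\Sigma^{1/2}w_j\qquad\text{or}\qquad x_0=-\int_0^te^{-sA}\Sigma^{1/2}w_s\,ds.$$
Hence $x_0\in\mathcal R$. Also $|\Pi_+x_0|\le c\|w\|_{L^2}$, where $\Pi_+$ is the spectral projection onto $E_+$ and $c$ does not depend on $t$.

Let $u\in\mathcal N$. The free trajectory from $u$ shows that $q_t(u)=0$, so $q_t^0(u)\to0$. There are therefore trajectories ending at $0$ with $x_0\to u$ and $\|w\|_{L^2}\to0$. It follows that $u\in\mathcal R$ and $\Pi_+u=0$. Thus $\mathcal N\subset\mathcal R$ and $\mathcal N\cap E_+=\{0\}$.

Let $z\in E_-$, and let $u$ be its component orthogonal to $\mathcal R$ in the inner product of $|\cdot|_{C_0}$. Then $q_t^0(u)\ge|u|_{C_0}^2$. The free trajectory from $\varepsilon z$ gives
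$$q_t(u)\le(1-2\varepsilon)|u|_{C_0}^2+c\varepsilon^2,$$
with $c$ independent of $t$ and $\varepsilon$. Taking $\varepsilon$ small forces $u=0$. Thus $E_-\subset\mathcal R$.

*Sufficiency of* (S). For $z\in\mathcal R$, let $p(z)^2$ be the infimum of the energy over trajectories that go from $z$ to $0$ in finite time. Then $p$ is a seminorm. Every $z\in\mathcal R$ can be steered to $0$ in time $d$ with energy at most $c^2|z|^2$.

We claim that $p=0$ on $\mathcal N$. Allow complex trajectories, and take a basis $n_1,n_2,\dots$ of the complexification of $\mathcal N$ in which the free flow is upper triangular. Its diagonal entries have modulus at most one, because $\mathcal N\cap E_+=\{0\}$. Suppose that $p=0$ on the span of $n_1,\dots,n_{i-1}$.

Split $n_i$ into $r$ equal parts, and let the $j$th part evolve freely until time $jd$. This uses no energy, since the part stays in $\mathcal N$. It then equals $\theta_jn_i/r+n_j'$, with $|\theta_j|\le1$ and $p(n_j')=0$. Steer the first summand to $0$ during $(jd,(j+1)d]$, and steer the second to $0$ with arbitrarily small energy. The controls and outputs of the first summands have disjoint time supports, so their total energy is at most $r\cdot c^2|n_i|^2/r^2$. By superposition, $p(n_i)\le c|n_i|/\sqrt r$. Letting $r\to\infty$ proves the claim by induction. Hence
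$$p(z)\le c\operatorname{dist}(z,\mathcal N)\qquad\text{for }z\in\mathcal R.\tag{3.1}$$

Fix $u$, and put $q_\infty=\lim_tq_t(u)$. The minimizers $(x_0,w)$ for $q_t(u)$, with $w$ extended by zero, are bounded in $\mathbb R^d\times L^2$. By lower semicontinuity, a weak limit point is a trajectory with $|x_0-u|_{C_0}^2+\mathcal E_T\le q_\infty$ for all $T$.

The energy of this trajectory on $(T,T+d]$ tends to zero. So does the output over that interval of the free trajectory from $x_T$. By the definition of $\mathcal N$, it follows that $\operatorname{dist}(x_T,\mathcal N)\to0$.

Since $\mathcal N\subset\mathcal R$, the class of $x_T$ in $\mathbb R^d/\mathcal R$ tends to zero. This class follows the induced free flow, which has no decaying modes because $E_-\subset\mathcal R$. The class is therefore zero, that is, $x_T\in\mathcal R$.

Follow the trajectory until time $T$, and then steer it to $0$. By (3.1),
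$$\lim_tq_t^0(u)\le q_\infty+c^2\operatorname{dist}(x_T,\mathcal N)^2.$$
Letting $T\to\infty$ completes (i).

*Proof of* (ii). On $\mathcal N$ the propagator is the free flow, so $\Phi_t\to0$ forces $\mathcal N\subset E_-$.

Conversely, detectability provides a constant gain $K$ for which $A-KH$ is stable, or $(I-KH)A$ in discrete time. Comparison with the estimator that uses this gain shows that $C_t$, and hence $K_t$, is bounded. In continuous time,
$$\tfrac{d}{dt}\Phi_tu=(A-KH)\Phi_tu+(K-K_t)H\Phi_tu.$$
The forcing is square integrable by Lemma 3.2, so $\Phi_tu\to0$. In discrete time the same argument applies with forcing $(K-K_n)HA\Phi_{n-1}u$. ∎

The next lemma says that a small centered perturbation of a Gaussian is invisible to first order.

**Lemma 3.4.** *For centered $\rho\in\mathscr P_2$ put $\omega_\rho(r)=W_2\big(\rho*N(0,r^2I),N(0,r^2I)\big)$. Then $|\omega_\rho-\omega_{\rho'}|\le W_2(\rho,\rho')$, and $\omega_\rho(r)\to0$ as $r\to\infty$. If $\theta\sim\rho$ and $N\sim N(0,S)$ are independent, and $S\succeq r^2LL^T$, then*
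$$W_2\big(\operatorname{Law}(L\theta+N),N(0,S);M\big)\le\|M^{-1/2}L\|\,\omega_\rho(r),$$
$$d_{TV}\big(\operatorname{Law}(L\theta+N),N(0,S)\big)\le r^{-2}\,\mathbb E|\theta|^2.$$

The last lemma will show that the leading term of the error does not vanish.

**Lemma 3.5.** *Let $G\succ0$, and suppose $\nu\in\mathscr P$ and $\gamma_0$ have no common marginal. Let $\nu^b\propto e^{b\cdot x-x^TGx/2}\nu$, and put $V(b)=(I+C_0G)\nu^b(\mathrm{id})-m_0-C_0b$. For each $u\ne0$, we have $u\cdot V(b)\ne0$ for Lebesgue-almost every $b$.*

Both lemmas are proved in Appendix A.

### 3.2. Necessary and Sufficient Conditions for Accuracy

Let $\mathcal H_t$ be the $\sigma$-field generated by $\mathcal Y_t$, $X_t^\dagger$, and the signal and observation noise entering after time $t$. These $\sigma$-fields decrease in $t$. For functions of $X_0^\dagger$, conditioning on $\mathcal H_t$ is the same as conditioning on $(\mathcal Y_t,X_t^\dagger)$.

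**Lemma 3.6.** *Suppose $C_0\succ0$ and $\kappa_t\to0$. For $f\in L^1(\gamma_0)$,*
$$\mathbb E^{\gamma_0}[f(X_0^\dagger)|\mathcal H_t]\to\mathbb E^{\gamma_0}[f(X_0^\dagger)|\mathcal Y_\infty]\quad\text{in }L^1(\mathbb P^{\gamma_0}).$$

*Proof.* By density we may take $f$ Lipschitz. Under $\mathbb P^{\gamma_0}$ all variables are jointly Gaussian, $e_t$ is independent of $\mathcal Y_t$, and $\operatorname{Cov}(X_0^\dagger,e_t)=C_0\Phi_t^T$. Hence
$$X_0^\dagger=\mathbb E^{\gamma_0}[X_0^\dagger|\mathcal Y_t]+Z_t+X_t^\perp,\qquad Z_t=C_0\Phi_t^TC_t^{-1}e_t,$$
with $X_t^\perp$ independent of $\mathcal H_t$. So $\mathbb E^{\gamma_0}[f(X_0^\dagger)|\mathcal H_t]$ lies within $\operatorname{Lip}(f)|Z_t|$ of a $\mathcal Y_t$-measurable variable. Its $L^1$ distance from $\mathbb E^{\gamma_0}[f(X_0^\dagger)|\mathcal Y_t]$ is therefore at most $2\operatorname{Lip}(f)\mathbb E^{\gamma_0}|Z_t|$. Since $\mathbb E^{\gamma_0}|Z_t|_{C_0}^2\le d\kappa_t^2$, martingale convergence finishes the proof. ∎

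**Theorem 3.7.** *Fix $C_0\succ0$, and let $\mu$ range over the measures with covariance $C_0$. The following are equivalent.*

(a) *Condition* (S) *holds.*

(b) *$W_2(\pi_t^\mu,\gamma_t;C_t)\to0$ for every $\mu$.*

(c) *$W_2(\pi_t^\mu,\bar\pi_t^\nu;C_t)\to0$, $\mathbb P^\nu$-a.s., for every $\mu$ and every regular $\nu$.*

(d) *$\mathbb E^\nu d_{TV}(\pi_t^\mu,\bar\pi_t^\nu)\to0$ for every $\mu$ and every absolutely continuous $\nu\in\mathscr P$.*

*Statement* (c) *with the unweighted distance $W_2$ holds if and only if $(H,A)$ is detectable.*

*Proof.* By Proposition 3.3, (a) is equivalent to $\kappa_t\to0$.

Assume $\kappa_t\to0$. Then (2.7) gives (b). The martingale $\mathcal I_t$ is almost surely bounded, so (2.5) gives (c).

For (d), note that
$$C_t-\Phi_tC_0\Phi_t^T\succeq r_t^2\,\Phi_tC_0\Phi_t^T,\qquad r_t^2:=\kappa_t^{-2}-1\to\infty.$$
By (1.4), Lemma 3.4 with $L=\Phi_tC_0^{1/2}$ compares both $\pi_t^\mu$ and $\gamma_t$ with $N(m_t,C_t-\Phi_tC_0\Phi_t^T)$. It yields the deterministic limits
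$$d_{TV}(\pi_t^\mu,\gamma_t)\to0,\qquad\sup_{M\succ0}\frac{W_2(\pi_t^\mu,\gamma_t;M)}{\kappa_t(M)}\to0.\tag{3.2}$$
Put $h=\frac{d\nu}{d\gamma_0}(X_0^\dagger)$. By Bayes' rule, the density $d\bar\pi_t^\nu/d\gamma_t$ evaluated at $X_t^\dagger$ is $\mathbb E^{\gamma_0}[h|\mathcal H_t]/\mathbb E^{\gamma_0}[h|\mathcal Y_t]$. Hence
$$\mathbb E^\nu d_{TV}(\bar\pi_t^\nu,\gamma_t)=\tfrac12\mathbb E^{\gamma_0}\big|\mathbb E^{\gamma_0}[h|\mathcal H_t]-\mathbb E^{\gamma_0}[h|\mathcal Y_t]\big|.$$
This tends to zero by Lemma 3.6, which proves (d).

Conversely, either (c) or (d), applied to (2.8), gives $|\Phi_tu|_{C_t}\to0$ for every $u$. Thus $\kappa_t\to0$.

Now assume (b). Take $\mu$ compactly supported, and put $\theta=C_0^{-1/2}(X_0-m_0)$. Let $\Psi$ be a limit point of the contractions $C_t^{-1/2}\Phi_tC_0^{1/2}$. By (1.4), the sum of $\Psi\theta$ and an independent $N(0,I-\Psi\Psi^T)$ vector is standard Gaussian. Characteristic functions then give $\Psi\theta\sim N(0,\Psi\Psi^T)$. Since $\theta$ is bounded, $\Psi=0$. Thus $\kappa_t\to0$.

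The last assertion follows from (2.5) with $M=I$, (2.8) and Proposition 3.3(ii). ∎

**Remark 3.8.** The hypotheses of [HPS] give $\mathcal R=\mathbb R^d$ and $\mathcal N\subset E_-$, and so imply (S). Condition (S) also covers an unobserved Brownian motion, which is not detectable. It covers observable noise-free signals without decaying modes, which are not stabilizable.

Some restriction on $\nu$ is unavoidable when $\Sigma$ is singular. In continuous time take $d=1$, $A=H=\Gamma=1$ and $\Sigma=0$. Then (S) and detectability both hold and $C_t\to2$, but $\bar\pi_t^{\delta_0}$ remains a Dirac mass.

### 3.3. The Leading Term

Under (S), the two filters differ to first order only by a translation.

**Theorem 3.9.** *Assume* (S). *Let $C_0\succ0$, let $\nu$ be regular, and put $V_\infty=\mathbb E^\nu[v_0(X_0^\dagger)|\mathcal Y_\infty]$. Then*
$$\sup_{M\succ0}\frac{\big|W_2(\pi_t^\mu,\bar\pi_t^\nu;M)-|\Phi_tV_\infty|_M\big|}{\kappa_t(M)}\to0\qquad\mathbb P^\nu\text{-a.s. and in }L^2(\mathbb P^\nu).\tag{3.3}$$
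*Suppose also that the model is observable, and that $\nu$ and $\mathcal G\mu$ have no common marginal. Then $\mathbb E^\nu W_2^2(\pi_t^\mu,\bar\pi_t^\nu;M)\asymp\kappa_t(M)^2$, uniformly in $M$.*

*Proof.* Almost sure limits and suprema in $t$ are taken along rational times. This suffices, because each quotient in (3.3) is continuous in $t>0$.

The martingale $V_t$ converges to $V_\infty$, almost surely and in $L^2$. The reverse martingale $U_t=\mathbb E^\nu[v_0(X_0^\dagger)|\mathcal H_t]$ also converges in both senses. With $h$ as in the previous proof,
$$U_t=\frac{\mathbb E^{\gamma_0}[h\,v_0(X_0^\dagger)|\mathcal H_t]}{\mathbb E^{\gamma_0}[h|\mathcal H_t]}.$$
Apply Lemma 3.6 to the numerator and the denominator. The limit of the denominator is positive $\mathbb P^\nu$-a.s., so the limit of $U_t$ is $V_\infty$.

Let $\varepsilon_t^2=\mathbb E^\nu[|U_t-V_t|_{C_0}^2|\mathcal Y_t]$. Then $\varepsilon_t\to0$ in $L^2$. The variables $S_s=\sup_{t\ge s}|U_t-V_t|^2_{C_0}$ are integrable by Doob's inequality, and they decrease to zero. Since $\limsup_t\varepsilon_t^2\le\mathbb E^\nu[S_s|\mathcal Y_\infty]$ for each $s$, we also have $\varepsilon_t\to0$ almost surely.

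By Proposition 2.4, the score of $\bar\pi_t^\nu$ relative to $N(\bar m_t,C_t)$, evaluated at $X_t^\dagger$, is $\Phi_t(U_t-V_t)$. Lemma 2.3 gives
$$W_2\big(\bar\pi_t^\nu,N(\bar m_t,C_t);M\big)\le\kappa_t(M)\varepsilon_t.$$
The distance between $\gamma_t$ and $N(\bar m_t,C_t)$ is exactly $|\Phi_tV_t|_M$. So the quotient in (3.3) is at most
$$\frac{W_2(\pi_t^\mu,\gamma_t;M)}{\kappa_t(M)}+\varepsilon_t+|V_t-V_\infty|_{C_0}.$$
Together with (3.2), this proves (3.3).

Under observability $G_d\succ0$, so $b_d$ has a density. By (2.2) and Lemma 3.5, $\mathbb E^\nu[V_dV_d^T]\succ0$. By the martingale property, $\mathbb E^\nu[V_\infty V_\infty^T]\succeq\mathbb E^\nu[V_dV_d^T]$. Hence $\mathbb E^\nu|\Phi_tV_\infty|_M^2\asymp\kappa_t(M)^2$ uniformly in $M$, and the last claim follows from (3.3). ∎

For example, take $d=1$, $A=\Sigma=0$ and $H=\Gamma=1$ in continuous time. Then $\Phi_t=(1+C_0t)^{-1}$ and $X_0^\dagger$ is $\mathcal Y_\infty$-measurable. The theorem gives
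$$t\,W_2(\pi_t^\mu,\bar\pi_t^\nu)\to\Big|\Big(\log\frac{d\nu}{d\gamma_0}\Big)'(X_0^\dagger)\Big|\quad\text{a.s.}$$

We now assume that $(H,A)$ is detectable and $\Sigma\succ0$. In this case every solution of the Riccati equation converges to the same fixed point $C_\infty\succ0$, and the stationary closed-loop matrix is stable; see [HPS, Propositions 3.8–3.9]. With $K_\infty$ the stationary gain, let
$$\Phi_t^\infty=\big((I-K_\infty H)A\big)^t\quad\text{or}\quad\Phi_t^\infty=e^{t(A-K_\infty H)},\qquad\lambda=-\lim_{t\to\infty}\tfrac1t\log\|\Phi_t^\infty\|>0.$$
Since $P_t\to C_\infty$, the propagator $L_t$ decays exponentially. Hence $G_t$ increases to a finite limit $G_\infty$. By Lemma 2.1(i), under each $\mathbb P^x$ the process $b_t$ converges almost surely to some $b_\infty\sim N(G_\infty x,G_\infty)$. Define $\ell_\infty$ and $\nu_\infty$ from $(b_\infty,G_\infty)$ as before.

**Theorem 3.10.** *Let $(H,A)$ be detectable and $\Sigma\succ0$. Let $\mu\in\mathscr P_2$ and $\nu\in\mathscr P$ be arbitrary, and let $X_0^\dagger$ have any law. Almost surely, either $\bar\pi_t^\nu\notin\mathscr P_2$ for every $t$, or*
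$$W_2(\pi_t^\mu,\bar\pi_t^\nu)=|\Phi_t^\infty\Delta|+o(\|\Phi_t^\infty\|),\tag{3.4}$$
$$d_{TV}(\pi_t^\mu,\bar\pi_t^\nu)=\tfrac1{\sqrt{2\pi}}|\Phi_t^\infty\Delta|_{C_\infty}+o(\|\Phi_t^\infty\|),\tag{3.5}$$
*where*
$$\Delta=(I+C_\infty G_\infty)\Big(\nu_\infty(\mathrm{id})-(I+C_0G_\infty)^{-1}(m_0+C_0b_\infty)\Big).$$
*The first alternative does not occur if $\nu\in\mathscr P_2$ or if the model is observable.*

*If the model is observable and $\nu$ and $\mathcal G\mu$ have no common marginal, then almost surely both distances are $\asymp\|\Phi_t^\infty\|$. In that case $\frac1t\log W_2(\pi_t^\mu,\bar\pi_t^\nu)\to-\lambda$.*

*Proof.* Fix a path along which $b_t$ converges. By (2.1), $\bar\pi_s^\nu\in\mathscr P_2$ if and only if $\nu_s\in\mathscr P_2$. This holds at $s=0$ if $\nu\in\mathscr P_2$. It holds at $s=d$ under observability, because then $G_d\succ0$.

Suppose it holds for some $s$. For $t\ge s+d$,
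$$\ell_t(x)/\ell_s(x)\le\exp\big((b_t-b_s)\cdot x-\tfrac12x^T(G_{s+d}-G_s)x\big).$$
By Lemma 2.1(iii), the right side is bounded uniformly in $t$ and $x$. Dominated convergence gives $\nu_t\to\nu_\infty$ in $W_2$.

Lemma 2.1(ii), applied with initial covariance $C_\infty$, gives $L_t=\Phi_t^\infty(I+C_\infty G_t)$. Hence $\|L_t\|=O(\|\Phi_t^\infty\|)$ and, by (2.2),
$$\bar m_t-m_t=\Phi_t^\infty\Delta+o(\|\Phi_t^\infty\|).\tag{3.6}$$

After centering, each filter is the law of $L_t\theta_t+N$, where $N\sim N(0,P_t)$ is independent of a centered vector $\theta_t$. For $\bar\pi_t^\nu$, the law of $\theta_t$ is the centered version of $\nu_t$. For $\pi_t^\mu$, (1.4) and Lemma 2.1(ii) allow the choice
$$\theta_t=(I+C_0G_t)^{-1}\big(X_0-m_0+C_0G_t^{1/2}\zeta\big),$$
with $\zeta$ an independent standard Gaussian. In both cases the law of $\theta_t$ converges in $W_2$.

Apply Lemma 3.4 with $r_t^2=\lambda_{\min}(P_t)/\|L_t\|^2\to\infty$. It shows that $\pi_t^\mu$ and $\bar\pi_t^\nu$ are within $o(\|\Phi_t^\infty\|)$ of $N(m_t,P_t)$ and $N(\bar m_t,P_t)$ respectively, in both metrics. The $W_2$ distance between these Gaussians is $|\bar m_t-m_t|$. Their total variation distance is $(2\pi)^{-1/2}|\bar m_t-m_t|_{P_t}(1+o(1))$. With (3.6), this proves (3.4) and (3.5).

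For the last claim, put the stationary closed-loop matrix in Jordan form. Among the blocks of slowest decay choose one of largest size $r$, so that $\|\Phi_t^\infty\|\asymp t^{r-1}e^{-\lambda t}$. If the last coordinate of $w$ in this block is nonzero, then the first coordinate of $\Phi_t^\infty w$ in the block has this same order. Thus $|\Phi_t^\infty w|\asymp\|\Phi_t^\infty\|$ for all $w$ outside a fixed hyperplane of $\mathbb R^d$.

Under observability $G_\infty\succ0$, so $b_\infty$ has a density. Moreover $\Delta$ is a fixed invertible matrix times the vector $V(b_\infty)$ of Lemma 3.5, with $G=G_\infty$. By that lemma, $\Delta$ almost surely avoids the hyperplane. ∎

**Remark 3.11.** Theorem 3.10 contains [HPS, Corollary 3.21]. As shown in Appendix A, the tail condition assumed there is equivalent to
$$\int\exp\big(\varepsilon|x|^2-\tfrac12x^TG_\infty x\big)\,d\nu<\infty\quad\text{for some }\varepsilon>0.\tag{3.7}$$
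This gives $\nu_s\in\mathscr P_2$ as soon as $G_s\succeq G_\infty-\varepsilon I$. For $\nu$ supported on $\mathcal N$, condition (3.7) demands Gaussian tails, whereas Theorem 3.10 needs only a second moment. No weaker requirement is possible for (3.4), since the distance is infinite in the first alternative.

## 4. Conclusions

For linear models with Gaussian noise, the Kalman propagator governs the error of the MFEnKF. With nondegenerate initial covariance and a regular prior, it bounds the error at every time, and condition (S) decides whether the error becomes small relative to the spread of the filter. When it does, the leading error is a translation. For detectable models with nondegenerate noise, this translation is determined by the gap between the Bayesian and the linear estimates of the initial state.

The proofs use linearity, Gaussian noise and the perturbed-observation form (1.2). They do not address finite ensembles or nonlinear signals.

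## Appendix A. Proofs of the Technical Lemmas

*Proof of Lemma 2.3.* Let $X\sim\rho$ and $\zeta\sim N(0,C)$ be independent, and put
$$\theta_s=m+e^{-s}(X-m)+\sqrt{1-e^{-2s}}\,\zeta.$$
For $\varphi\in C_c^\infty$, Gaussian integration by parts followed by (2.3) gives
$$\begin{aligned}\tfrac d{ds}\mathbb E\varphi(\theta_s)&=-e^{-s}\mathbb E[(X-m)\cdot\nabla\varphi(\theta_s)]+e^{-2s}\mathbb E\operatorname{tr}\big(CD^2\varphi(\theta_s)\big)\\&=-e^{-s}\mathbb E[v(X)\cdot\nabla\varphi(\theta_s)].\end{aligned}$$
So the laws of $\theta_s$ join $\rho$ to $\gamma$ and solve the continuity equation with velocity $-e^{-s}\mathbb E[v(X)|\theta_s]$. The Wasserstein speed of such a curve is at most the $L^2$ norm of its velocity [AGS, Theorem 8.3.1]. In the norm $|\cdot|_M$, this is at most $e^{-s}(\int|v|_M^2d\rho)^{1/2}$. Integrate over $s>0$. ∎

*Proof of Lemma 3.2.* Let $\tilde q_t$ be the sum or integral in the statement. We show that the minimum of $|x_0-u|^2_{C_0}+\mathcal E_t$ subject to $x_t=z$ is $\tilde q_t+|z-\Phi_tu|_{C_t}^2$. The lemma follows by minimizing over $z$ and by taking $z=0$.

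In continuous time put $y_s=x_s-\Phi_su$. The Riccati equation gives
$$\tfrac d{ds}|y_s|_{C_s}^2=|w_s|^2+|Hx_s|_\Gamma^2-|H\Phi_su|_\Gamma^2-|w_s-\Sigma^{1/2}C_s^{-1}y_s|^2.$$
Integrate over $[0,t]$. The last square can be made to vanish for any endpoint $z$, by solving a linear equation backwards in time.

In discrete time the claim follows by induction from the identities
$$\min\big\{|x-a|^2_{C_{j-1}}+|w|^2:Ax+\Sigma^{1/2}w=z\big\}=|z-Aa|^2_{\hat C_j},$$
$$|z-a|^2_{\hat C_j}+|Hz|_\Gamma^2=|z-(I-K_jH)a|^2_{C_j}+|Ha|^2_{H\hat C_jH^T+\Gamma}.$$
The first is the least-norm formula, and the second is a completion of squares. ∎

*Proof of Lemma 3.4.* Convolution does not increase $W_2$, which gives $|\omega_\rho-\omega_{\rho'}|\le W_2(\rho,\rho')$. It therefore suffices to prove $\omega_\rho(r)\to0$ for compactly supported centered $\rho$.

Let $g_r=N(0,r^2I)$. Talagrand's inequality [T] states that $W_2^2(\cdot,g_r)\le2r^2\operatorname{KL}(\cdot\|g_r)$. Since $\operatorname{KL}\le\chi^2$,
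$$\omega_\rho(r)^2\le2r^2\iint\big(e^{x\cdot x'/r^2}-1\big)\,\rho(dx)\rho(dx')=O(r^{-2}),$$
because the linear term integrates to zero.

Writing $g_r$ also for the density, Taylor's formula gives $\|g_r(\cdot-x)-g_r+x\cdot\nabla g_r\|_{L^1}\le|x|^2/r^2$. Integrating against any centered $\rho\in\mathscr P_2$ yields $d_{TV}(\rho*g_r,g_r)\le r^{-2}\mathbb E|\theta|^2$.

Finally, write $N=rL\zeta+N'$, with $\zeta$ standard Gaussian and $N'\sim N(0,S-r^2LL^T)$ independent. Then $L\theta+N=L(\theta+r\zeta)+N'$, and both stated bounds follow. ∎

*Proof of Lemma 3.5.* Put $\psi_b(x)=e^{b\cdot x-x^TGx/2}$ and
$$T(\psi)=\int\big(u\cdot(x-m_0)\,\psi-C_0u\cdot\nabla\psi\big)\,d\nu.$$
Then $T(\psi_b)=\big(u\cdot V(b)\big)\int\psi_b\,d\nu$ for real $b$, and $b\mapsto T(\psi_b)$ is entire on $\mathbb C^d$. Suppose it vanishes on a subset of $\mathbb R^d$ of positive measure. Then it vanishes identically.

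By Fourier inversion, every $\psi\in C_c^\infty$ is an integral of the functions $\psi_{i\omega}$ against a Schwartz weight. Hence $T(\psi)=0$. Take $\psi(x)=f(u\cdot x)\chi(x/R)$, with $f\in C_c^\infty(\mathbb R)$ and $\chi$ a smooth cutoff, and let $R\to\infty$. For $X\sim\nu$ and $Z=u\cdot X$, we obtain
$$\mathbb E[(Z-u\cdot m_0)f(Z)]=u^TC_0u\;\mathbb Ef'(Z).$$
This is Stein's characterization of $N(u\cdot m_0,u^TC_0u)$, and it remains valid when the variance is zero. Thus $\nu$ and $\gamma_0$ have a common marginal, a contradiction. ∎

*Verification of* (3.7). The tail condition of [HPS] asks that $\exp\big(-\frac12x^T((\theta Q_\infty)^{-1}-C_\infty^{-1})x\big)$ be $\nu$-integrable for some $\theta>1$, where
$$Q_\infty=\int_0^\infty e^{-s(A+\Sigma C_\infty^{-1})}\,\Sigma\,e^{-s(A+\Sigma C_\infty^{-1})^T}ds.$$
It suffices to show that $Q_\infty^{-1}=C_\infty^{-1}+G_\infty$. The matrix in the exponent is then $G_\infty-(1-\theta^{-1})Q_\infty^{-1}$.

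Put $S=H^T\Gamma^{-1}H$ and $B=A-C_\infty S$. Lemma 2.1(ii) gives $L_t(C_\infty^{-1}+G_t)^{-1}=e^{tB}C_\infty$. Differentiating $(C_\infty^{-1}+G_t)^{-1}$ and integrating over $t>0$, we find
$$(C_\infty^{-1}+G_\infty)^{-1}=C_\infty-\int_0^\infty C_\infty e^{sB^T}Se^{sB}C_\infty\,ds.$$
The stationary Riccati equation gives
$$C_\infty^{-1}=\int_0^\infty e^{sB^T}\big(S+C_\infty^{-1}\Sigma C_\infty^{-1}\big)e^{sB}ds,\qquad C_\infty B^TC_\infty^{-1}=-(A+\Sigma C_\infty^{-1}).$$
Substituting these two identities shows that $(C_\infty^{-1}+G_\infty)^{-1}=Q_\infty$. ∎
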